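# How large must the numbers be for the Multi-Period Renewal equipment problem to be hard?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multi-Period Renewal equipment problem (MPR), $n$ items may be replaced over $m$ periods, and unspent budget remains available later. Cao, Jouglet and Nace proved that MPR is strongly *NP*-hard, so that polynomially large numbers suffice for hardness. We determine how far these numbers can be reduced. For every fixed $\delta>0$, MPR is *NP*-hard with unit budgets, profits in $\{0,1,2\}$ and weights at most $\delta\log_2 n$. It is also *NP*-hard with unit budgets, weights in $\{1,2\}$ and profits at most $n^\delta$. In the other direction, we give an exact algorithm that is polynomial when weights and profits are both bounded by constants, for any number of periods and any budgets. It is subexponential when weights are $o(\log n)$ and profits are $n^{o(1)}$. Hence neither bound in the hardness results can be lowered to these orders, unless all of *NP* is solvable in subexponential time. We also obtain a complete dichotomy between polynomial and strongly *NP*-hard cases under constant bounds on weights, profits or both.

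**Keywords:** knapsack, multi-period, incremental knapsack, complexity, dynamic programming

## 1. Introduction

The *Knapsack Problem* owes its hardness to large numbers. Dynamic programming solves it in polynomial time as soon as either the weights or the profits are polynomially bounded. The **Multi-Period Renewal equipment problem** (MPR) behaves differently. Here the profit of an item depends on the period in which it is chosen, and capacity accumulates over time. The main theorem of Cao, Jouglet and Nace [1] states that MPR is strongly *NP*-hard. In their reduction both weights and profits grow polynomially with the number of items.

We ask how much of this growth is needed. It turns out that MPR is *NP*-hard even when no weight, profit or per-period budget exceeds $\log_2 n$, and that the logarithmic order is best possible unless *NP* has subexponential algorithms. The second claim follows from an exact algorithm whose exponent depends on the largest profit and the least common multiple of the weights, but not on the number of periods.

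Section 2 fixes the model, and Section 3 relates the results to earlier work. Section 4 contains the algorithm, the two reductions and the resulting classification. Section 5 concludes.

## 2. The theoretical model

We use the data of [1]. There is a set $N$ of $n\ge2$ items and a horizon of $m$ periods. Item $i$ has *weight* $w_i$ and earns *profit* $p_{i,j}$ in period $j$. Period $j$ has *budget* $b_j$ and *capacity* $B_j=b_1+\dots+b_j$. All data are non-negative integers.

We represent rejection by an extra period $m+1$, with $p_{i,m+1}=0$ and $B_{m+1}=\infty$. A solution is then a map $x:N\to\{1,\dots,m+1\}$. Its cumulative load at period $j$ is
$$\ell_j(x)=\sum_{i:\,x(i)\le j}w_i,$$
and the problem reads
$$(P)\qquad \max\sum_{i\in N}p_{i,x(i)}\quad\text{subject to}\quad \ell_j(x)\le B_j,\quad j=1,\dots,m.$$

Items of weight zero can be placed in their best period, so we assume $w_i\ge1$. By the preprocessing of [1, Proposition 4], we also assume that $p_{i,j}$ is non-increasing in $j$. This preprocessing creates no new profit values. We write:

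- $w_{\max}$ for the largest weight and $p_{\max}$ for the largest profit, assumed positive;
- $d$ for the number of distinct weights;
- $L$ for the least common multiple of the weights.

Both reductions will use two normalizations that leave the optimum unchanged.

*Unit budgets.* A period with $b_j=0$ can be deleted. It holds no item if $j=1$, and otherwise its items can be advanced to period $j-1$. A period with $b_j\ge1$ can be replaced by $b_j$ periods of budget 1 with the same profits. This takes polynomial time when $B_m$ is polynomially bounded.

*Padding.* We may increase $n$ by adding items of weight 1 whose profits are all zero.

## 3. Literature review and links with other problems

Besides strong *NP*-hardness, Cao, Jouglet and Nace [1] give an $O(nmB_m^m)$ dynamic program and solve the case of equal weights by network flows. Faenza, Segev and Zhang [2] study the same problem under the name *generalized incremental knapsack*. They obtain a $(1/2-\varepsilon)$-approximation and a quasi-polynomial approximation scheme. Bienstock, Sethuraman and Ye [3] prove strong *NP*-hardness for the incremental subset sum case. Like [1], they reduce from 3-Partition and use polynomially large numbers.

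Small coefficients are also exploited by integer programming methods. MPR is a combinatorial $n$-fold program, so the algorithm of Knop, Koutecký and Mnich [4] solves it in time $(mw_{\max})^{O(m^2)}$ times a polynomial. For bounded integer programs with a fixed number of equations, Chen, Mao and Zhang [5] recently obtained an exponent linear in that number. These bounds are exponential in the number of linking constraints, which here is $m$. They therefore do not give polynomial time on an unbounded horizon.

MPR can also be viewed as single-machine scheduling, with weights as processing times [2]. With profits in $\{0,1\}$ it amounts to minimizing the number of late jobs, which is polynomial by Moore's algorithm [6]. We show that allowing the profit value 2 makes it strongly *NP*-hard. The closest result known to us is Yuan's strong *NP*-hardness of minimizing the number of late jobs under additional hard deadlines [7]. Imposing such deadlines directly in MPR requires large profits.

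Bounded coefficients do not by themselves make packing over time easy. Folwarczný and Sgall [8] show that general caching is strongly *NP*-hard with sizes in $\{1,2,3\}$ and unit costs. Our algorithm uses a feature that caching lacks: rejecting an item frees capacity in every later period.

Several ingredients are borrowed. The flow relaxation, and the use of profits to force every budget to be spent exactly, come from [1]. Bounding the number of exceptional items by reduced costs is a standard argument. The matching gadget in Section 4.2 is that of Lenstra, Shmoys and Tardos [9]. Generating a large cyclic structure from small primes, as in Section 4.3, is a classical device; see for instance Stockmeyer and Meyer [10]. The main new steps are the sweep of Lemma 2 and the construction proving Theorem 3.

## 4. Complexity

Continuing the numbering of special cases in [1], we consider:

- $(P^5)$: weights and profits are both bounded by constants;
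- $(P^6)$: all weights belong to $\{1,2\}$;
- $(P^7)$: all profits belong to $\{0,1,2\}$.

In each case the number of periods is part of the input. We show that $P^5$ is polynomial, while $P^6$ and $P^7$ are strongly *NP*-hard.

### 4.1. Complexity of $P^5$

**Theorem 1.** *Every instance $I$ of MPR can be solved exactly by a deterministic algorithm in time*
$$(n\,w_{\max})^{O(d\,p_{\max}^2L^3)}+|I|^{O(1)},$$
*where $|I|$ is the binary input length. In particular, $P^5$ is solvable in polynomial time.*

We first cap the capacities $B_1,\dots,B_m$ at the total weight, and keep only the first of any periods with equal capacity. After this step, $m\le nw_{\max}+1$.

#### 4.1.1. Prices and blocks

**Lemma 1.** *In polynomial time one can compute multiples of $1/L$,*
$$u_i\ge0\quad(i\in N),\qquad p_{\max}\ge\pi_1\ge\dots\ge\pi_{m+1}=0,$$
*such that all reduced costs $r_{i,j}=u_i+w_i\pi_j-p_{i,j}$ are non-negative, and every optimal solution $x$ has $r_{i,x(i)}>0$ for at most $d\,p_{\max}L$ items.*

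**Proof.** Let $f_{i,j}\ge0$ be the weight of item $i$ placed in period $j\le m$. The continuous relaxation is
$$\max\sum_{i,j}\frac{p_{i,j}}{w_i}f_{i,j}\quad\text{subject to}\quad\sum_jf_{i,j}\le w_i\ \ (i\in N),\qquad\sum_{t\le j}\sum_if_{i,t}\le B_j\ \ (j\le m).$$
Denote its value by $\mathrm{LP}$. Its rows are the incidence vectors of two laminar families, so its matrix is totally unimodular [11]. Since $Lp_{i,j}/w_i$ is an integer, a basic optimal dual solution consists of multiples of $1/L$.

Let $u_i$ be $w_i$ times the dual variable of item $i$. Let $\pi_j$ be the sum of the dual variables of periods $j,\dots,m$. Then $r_{i,j}\ge0$ for all $j\le m+1$, and
$$\mathrm{LP}=\sum_iu_i+\sum_{j=1}^m(\pi_j-\pi_{j+1})B_j.$$
Replacing each $\pi_j$ by $\min(\pi_j,p_{\max})$ preserves dual feasibility and increases no difference $\pi_j-\pi_{j+1}$. We may therefore assume $\pi_1\le p_{\max}$.

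We next compare LP with the integer optimum OPT. Fix an optimal fractional solution, and let $n_c(j)$ be the fractional number of items of weight $c$ placed in periods $1,\dots,j$. For each $c$, reject the earliest fractions of such items until they add up to one item, or reject all of them if their total is smaller. This loses at most $d\,p_{\max}$ in profit. It leaves at most $\lfloor n_c(j)\rfloor$ items of weight $c$ in the first $j$ periods.

For each $c$, the unit-weight relaxation with capacities $\lfloor n_c(j)\rfloor$ has an integral optimum, again by total unimodularity. The union of these optima is feasible for $P$. Hence $\mathrm{OPT}\ge\mathrm{LP}-d\,p_{\max}$.

Finally, every optimal $x$ satisfies
$$\mathrm{OPT}+\sum_ir_{i,x(i)}=\sum_iu_i+\sum_{j=1}^m(\pi_j-\pi_{j+1})\ell_j(x)\le\mathrm{LP}.$$
Its reduced costs thus sum to at most $d\,p_{\max}$, and each positive one is at least $1/L$. □

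A *block* is a maximal interval of $\{1,\dots,m+1\}$ on which $\pi$ is constant. Number the blocks $1,\dots,k$ chronologically. By Lemma 1, $k\le p_{\max}L+1$.

A *menu* is a set of item-period pairs obtained as follows. Choose at most $d\,p_{\max}L$ *exceptional* items and include one pair for each. For every other item $i$, include all pairs $(i,j)$ with $r_{i,j}=0$. We consider only menus in which every item has a pair. A solution $x$ *respects* a menu if all pairs $(i,x(i))$ belong to it. By Lemma 1, every optimal solution respects some menu.

#### 4.1.2. Sweeping the blocks simultaneously

A chronological dynamic program might have to remember a large set of items that are already placed but still have later options. We avoid this by advancing through all blocks at once.

Fix a menu. The *list* of a block consists of the menu pairs whose period lies in that block, sorted by non-decreasing period, with ties broken in a fixed way. A *sweep* reads the whole menu, taking at each step the first unread pair of one of the lists. Given a solution $x$ that respects the menu, item $i$ is *pending* if $(i,x(i))$ has been read but some other pair of $i$ has not.

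**Lemma 2.** *Suppose that some optimal solution respects the menu. Then there are an optimal solution respecting it and a sweep during which at most $K=k^2dL$ items are pending at any time.*

**Proof.** Among the optimal solutions respecting the menu, choose $x$ to maximize
$$\Phi(x)=\sum_iw_i\,\mathrm{pos}(i,x(i)),$$
where pos is the position of a pair in its list.

At any stage of a sweep, define a directed graph on the blocks, with loops allowed. It has an arc $h\to h'$ if, for some weight $c$, at least $L/c$ pending items of weight $c$ are placed in block $h$ and have an unread pair in block $h'$.

We claim that this graph has no directed cycle. Otherwise take a simple cycle. For each of its arcs $h\to h'$, move exactly $L/c$ of the corresponding items to unread pairs in $h'$. The sets moved for different arcs are disjoint, because they come from different blocks. Each block on the cycle loses weight $L$ at read positions and gains weight $L$ at unread positions. This has three consequences.

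1. *The new solution is feasible.* The total weight of each block is unchanged. Within a block, no insertion occurs in an earlier period than any removal. Hence no cumulative load increases.
2. *Its profit is unchanged.* A moved item has at least two pairs, so it is not exceptional. Its profit at both pairs is therefore $u_i+w_i\pi_j$. The total change is $L$ times the sum of the price differences around the cycle, which is zero.
3. *The value of $\Phi$ increases strictly*, since unread positions come after read ones.

This contradicts the choice of $x$ and proves the claim.

We now construct the sweep. Every arc ends at a block whose list is unfinished. Since the graph is acyclic, some unfinished block $h$ has no outgoing arc, and we read its next pair.

Just before this step, for each block $h'$ and weight $c$, at most $L-1$ pending items of weight $c$ placed in $h$ have an unread pair in $h'$. Block $h$ thus holds at most $kd(L-1)$ pending items before the step, and at most $kdL$ after it. The step creates no pending item in any other block. By induction, every block holds at most $kdL$ pending items throughout the sweep. □

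#### 4.1.3. The dynamic program

**Proof of Theorem 1.** Enumerate all menus and all vectors $(s_1,\dots,s_k)$ with $s_1=0$ and $s_h\in\{0,\dots,nw_{\max}\}$. The number $s_h$ is a guess for the weight placed before block $h$.

For each choice, a *state* records:

- the number of pairs read from each list;
- a load counter $\sigma_h$ for each block;
- a set $Z$ of at most $K$ items.

Initially nothing is read, $\sigma_h=s_h$ and $Z=\emptyset$. A transition reads the next pair $(i,j)$ of some list $h$ and does one of the following.

1. If $i\in Z$, it skips the pair. It also removes $i$ from $Z$ if no pair of $i$ remains unread.
2. If $i\notin Z$ and another pair of $i$ remains unread, it may skip the pair.
3. If $i\notin Z$ and $\sigma_h+w_i\le B_j$, it may take the pair. It then earns $p_{i,j}$ and adds $w_i$ to $\sigma_h$. If another pair of $i$ remains unread, it inserts $i$ into $Z$.

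Transitions giving $|Z|>K$ are forbidden. A state is *accepting* if all lists have been read and $\sigma_h=s_{h+1}$ for every $h<k$. The graph of reachable states is acyclic, so dynamic programming finds a most profitable accepting path.

An accepting path takes exactly one pair of each item. Indeed, a taken item stays in $Z$ until all its pairs are read, and an item not yet taken cannot skip its last pair. The path therefore defines a solution $x$.

By the acceptance condition and induction on $h$, the weight that $x$ places before block $h$ is $s_h$. When the last item of a period $j$ has been taken, the counter of its block thus equals $\ell_j(x)$, and rule 3 ensures $\ell_j(x)\le B_j$. The constraints of empty periods follow because capacities are non-decreasing. Hence $x$ is feasible.

Conversely, the solution and sweep of Lemma 2 give an accepting path for the correct menu and vector $s$, with $Z$ equal to the set of pending items. The best path over all choices is therefore optimal.

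Put $\nu=2n(m+1)w_{\max}+1$, so that $\nu=(nw_{\max})^{O(1)}$. There are at most $\nu^{dp_{\max}L}$ menus and $\nu^k$ vectors $s$. Each choice has at most $\nu^{2k+K}$ reachable states. Since $K=k^2dL=O(d\,p_{\max}^2L^3)$, the time bound follows. □

### 4.2. Complexity of $P^6$

The decision version of MPR asks whether some feasible solution has profit at least a given integer $V$. It belongs to *NP*. We start from the following *NP*-complete problem [12].

**The 3-Dimensional Matching problem.**

*Instance.* Disjoint sets $X,Y,Z$ of size $q$, and triples $T_1,\dots,T_m\in X\times Y\times Z$. We may assume that every element occurs in a triple.

*Question.* Do $q$ of the triples cover all elements?

**Theorem 2.** *For every fixed $\delta>0$, MPR is NP-hard on instances with $b_j=1$, weights in $\{1,2\}$ and profits at most $n^\delta$.*

**Proof.** Create one period of budget 2 for each triple. Each element of $Y\cup Z$ gives one item of weight 1. An element of $X$ occurring in $t$ triples gives $t-1$ items of weight 2. Let $n_0$ be the number of items. Their total weight is $2m$.

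Let $\chi_{i,j}=1$ if the element of item $i$ belongs to $T_j$, and $\chi_{i,j}=0$ otherwise or if $j=m+1$. Set
$$p_{i,j}=w_i(m+1-j)+\chi_{i,j}.$$
These profits are non-increasing in $j$ and at most $2m+1$. A feasible solution earns
$$\sum_{j=1}^m\ell_j(x)+\sum_i\chi_{i,x(i)}\le m(m+1)+n_0=:V.$$
Equality holds exactly when every period receives weight 2 and every item lies in a triple containing its element.

Suppose equality holds. For each element of $X$, its items of weight 2 fill all but one of its triples. The $q$ remaining triples each hold their two unit items, so they form a perfect matching. Conversely, a perfect matching gives such a solution: place the unit items in its triples and the items of weight 2 in the other triples.

Finally, pass to unit budgets and pad until $n^\delta\ge p_{\max}$. □

### 4.3. Complexity of $P^7$

With profits in $\{0,1,2\}$, we can no longer make profits proportional to weights. Instead we give the periods hidden prices, chosen so that an item of weight $c$ is indifferent between two periods whose prices differ by $1/c$.

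#### 4.3.1. From graphs to instances of MPR

Let $A$ be a positive integer. An *$A$-graph* has vertices $v$ with distinct positive rational *positions* $\lambda_v$ and integer budgets $b_v\ge0$. Each edge has a positive integer *weight* $c\le2A$ and joins vertices $v,u$ such that
$$\lambda_v<1,\qquad\lambda_u=\lambda_v+2A/c.\tag{1}$$
The edge carries a number of items of weight $c$, whose total weight is its *mass*. An *exact distribution* gives each item to one end of its edge so that every vertex $v$ receives total weight $b_v$.

**Lemma 3.** *From an $A$-graph with explicitly listed items, one can construct in polynomial time an instance of $P^7$, with the same items, and an integer $V$, such that profit at least $V$ is attainable if and only if an exact distribution exists.*

**Proof.** Take the vertices as periods, in decreasing order of position and with their given budgets. Put $\pi_j=\lambda_j/(2A)$ and $\pi_{m+1}=0$. These prices decrease strictly.

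An item $i$ on an edge as in (1) receives profit 2 in periods $j\le u$, profit 1 in periods $u<j\le v$, and profit 0 afterwards. Put $\gamma_i=1-c\pi_v$. This number is positive because $c\le2A$ and $\lambda_v<1$.

The expression $\gamma_i+c\pi_j$ is positive and strictly decreasing in $j$. It equals 2 at $j=u$ and 1 at $j=v$. Hence
$$p_{i,j}\le\gamma_i+w_i\pi_j\qquad(1\le j\le m+1),$$
with equality exactly when $j\in\{u,v\}$. Every feasible $x$ therefore satisfies
$$\sum_ip_{i,x(i)}\le\sum_i\gamma_i+\sum_{j=1}^m(\pi_j-\pi_{j+1})\ell_j(x)\le\sum_i\gamma_i+\sum_{j=1}^m(\pi_j-\pi_{j+1})B_j=:V_0.$$
The profit equals $V_0$ exactly when each item lies at an end of its edge and $\ell_j(x)=B_j$ for all $j\le m$. These conditions describe an exact distribution. As profits are integers, $V=\lceil V_0\rceil$ has the required property. □

#### 4.3.2. Many positions from small weights

Condition (1) ties weights to positions. We now show that weights of order $A$ still allow exponentially many positions.

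Let $A$ be a sufficiently large power of two. Choose distinct primes $q_1,\dots,q_{2R+1}$ in $(A,2A)$, with $R$ as large as possible. By the prime number theorem, $R=\Theta(A/\log A)$. Put $q_0=3A/2$, and consider the group
$$\mathcal T=\mathbb Z_3\times\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_{2R+1}},$$
with unit vectors $e_0,\dots,e_{2R+1}$. For $y\in\mathcal T$, let $\theta(y)$ be the fractional part of
$$\frac12+\sum_{r=0}^{2R+1}\frac{2A}{q_r}\,y_r.$$
This is well defined, since $2A/q_0=4/3$.

In lowest terms, the fractions $2A/q_r$ have the distinct odd prime denominators $3,q_1,\dots,q_{2R+1}$. By the Chinese remainder theorem, $\theta$ is injective. The sum over $r$ has an odd denominator, so $\theta(y)\ne0$.

For each $y\in\mathcal T$, introduce three vertices $(y,0),(y,1),(y,2)$, said to lie *over* $y$. Give $(y,h)$ the position $\theta(y)+h$. All positions are positive and distinct. Two kinds of edges satisfy (1).

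- *Inner edges* join $(y,0)$ to $(y,1)$ with weight $2A$, and $(y,0)$ to $(y,2)$ with weight $A$.
- The *step edge* from $y$ in direction $r$ has weight $q_r$. It joins $(y,0)$ to $(y+e_r,h)$, where
$$h=\theta(y)+2A/q_r-\theta(y+e_r).$$
Here $h\in\{1,2\}$, because $1<2A/q_r<2$.

A *step* in direction $r$ is the path consisting of this step edge and the inner edge from $(y+e_r,h)$ to $(y+e_r,0)$.

We need one further observation:

$(*)$ *Two consecutive steps in direction 0 use an inner edge of weight $2A$.*

Indeed, their values $h,h'$ satisfy $h+h'=\theta(y)+8/3-\theta(y+2e_0)<4$, so one of them equals 1.

#### 4.3.3. The reduction

The following problem is *NP*-complete [12].

**The Exact Cover by 3-Sets problem.**

*Instance.* A finite set $U$ and a family $\mathcal S$ of three-element subsets of $U$. We may assume that each $a\in U$ belongs to $t_a\ge1$ of the sets.

*Question.* Does some subfamily of $\mathcal S$ partition $U$?

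**Theorem 3.** *For every fixed $\delta>0$, MPR is NP-hard on instances with $b_j=1$, profits in $\{0,1,2\}$ and weights at most $\delta\log_2n$.*

**Proof.** Let $s=|U|+|\mathcal S|$. Take the smallest admissible power of two $A$ with $(A/2)^R\ge s$. Since $R\log(A/2)=\Theta(A)$, we have $A=O(\log s)$. Put
$$F=2A\prod_{r=1}^{2R+1}q_r,\qquad C=3|\mathcal S|F.$$
Both $F$ and $|\mathcal T|$ are $2^{O(A)}=s^{O(1)}$.

Write the points of $\mathcal T$ as $(y_0;\xi,\eta;z)$, where $\xi=(y_1,\dots,y_R)$, $\eta=(y_{R+1},\dots,y_{2R})$ and $z=y_{2R+1}$. Give the sets $S\in\mathcal S$ distinct labels $\xi_S$, and the elements $a\in U$ distinct labels $\eta_a$, all taken from $\{0,2,\dots,A-2\}^R$. Our $A$-graph consists of three kinds of parts.

*Zones.* There is a zone for each set, a zone for each element, and a reserve zone. They contain all vertices over the following points:
$$\begin{aligned}
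Z_S&:\quad y_0=0,\ z=0,\ \xi=\xi_S;\\
Z_a&:\quad y_0=0,\ z=1,\ \eta=\eta_a;\\
Z_*&:\quad y_0=2,\ z=1.
\end{aligned}$$
The zones are pairwise disjoint. Each is connected by inner edges and by step edges in its unconstrained directions, and all these edges have weights dividing $F$. In each zone, keep a rooted spanning tree of such edges and give every tree edge mass $2C$.

*Links.* For each $a\in S$, include the step edge from $(0;\xi_S,\eta_a;0)$ in direction $2R+1$. It joins $Z_S$ to $Z_a$. Give it mass $F$.

*Tails.* The tail of $S$ starts at the vertex $((0;\xi_S,0;0),0)$ of $Z_S$. It makes steps in directions $0,0,1,2,\dots,2R$, and then follows the step edge in direction $2R+1$, which ends in $Z_*$.

The internal vertices of a tail have $y_0\in\{1,2\}$ and $z=0$, so they belong to no zone. Their $\xi$-coordinates lie in $\xi_S+\{0,1\}^R$, which determines $S$. The tails are thus internally disjoint simple paths.

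By $(*)$, the weights on each tail include $2A$ and all of $q_0,\dots,q_{2R+1}$. The only other possible weight is $A$. Their least common multiple is therefore exactly $3F$. Give every tail edge mass $3F$.

It remains to set the budgets. An internal vertex of a tail has budget $3F$. A zone vertex has budget $C$ times its degree in the tree. The root of each zone receives an additional *surplus*, equal to
$$3F\ \text{ for }Z_S,\qquad(t_a-1)F\ \text{ for }Z_a,\qquad|U|F\ \text{ for }Z_*.$$
Every surplus is at most $C$.

Suppose first that an exact distribution exists. Let $\varphi_S$ be the weight that the tail of $S$ gives to $Z_S$. All its edge masses and internal budgets equal $3F$, so every edge of the tail gives $\varphi_S$ to its end nearer $Z_S$. Hence $\varphi_S$ is divisible by every weight on the tail, and
$$\varphi_S\in\{0,3F\}.$$

Let $f_{S,a}\in[0,F]$ be the weight that the link between $S$ and $a$ gives to $Z_S$. Summing the budgets in a zone shows that links and tails must supply exactly its surplus. Thus
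$$\varphi_S+\sum_{a\in S}f_{S,a}=3F,\qquad\sum_{S\ni a}(F-f_{S,a})=(t_a-1)F.\tag{2}$$
By the first equation, all three links of $S$ have $f_{S,a}=F$ if $\varphi_S=0$, and all three have $f_{S,a}=0$ otherwise. By the second, each element belongs to exactly one set with $\varphi_S=0$. These sets form an exact cover.

Conversely, suppose that an exact cover is given. For its sets choose $\varphi_S=0$ and $f_{S,a}=F$. For the other sets choose $\varphi_S=3F$ and $f_{S,a}=0$. This distributes the links and tails, fills the internal tail vertices, and satisfies (2). The reserve zone receives $3F\cdot|U|/3=|U|F$. Every zone therefore receives its surplus, in multiples of $F$.

For each tree edge, let $g$ be the weight supplied by links and tails to the subtree below it. Then $0\le g\le C$ and $F$ divides $g$. Give weight $C-g$ to the lower end and $C+g$ to the upper end. Both amounts consist of whole items. Each non-root vertex now receives $C$ times its tree degree, and the root receives the surplus in addition. The distribution is exact.

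The graph has $s^{O(1)}$ vertices, items and total budget, and its weights are at most $2A=O(\log s)$. Apply Lemma 3, pass to unit budgets, and pad until $n\ge2^{2A/\delta}$. For fixed $\delta$ this is a polynomial reduction, and $w_{\max}\le\delta\log_2n$. □

### 4.4. Complexity of MPR

We can now locate the boundary of the hardness theorem of [1].

**Theorem 4.** *Let the number of periods be part of the input.*

*(a) Fix $\bar w,\bar p\in\{1,2,\dots\}\cup\{\infty\}$. MPR restricted to $w_{\max}\le\bar w$ and $p_{\max}\le\bar p$ is polynomial if $\bar w=1$, if $\bar p=1$, or if both bounds are finite. In every other case it is strongly NP-hard.*

*(b) For every fixed $\delta>0$, MPR with unit budgets is NP-hard under either of the restrictions*
$$w_{\max}\le\delta\log_2n,\ \ p_{\max}\le2,\qquad\text{or}\qquad w_{\max}\le2,\ \ p_{\max}\le n^\delta.$$

*(c) Every class of instances with $w_{\max}=o(\log n)$ and $p_{\max}=n^{o(1)}$ can be solved in time $2^{n^{o(1)}}+|I|^{O(1)}$. Such a class is not NP-hard unless every problem in NP can be solved, on inputs of length $s$, in time $2^{O(s^\varepsilon)}$ for every $\varepsilon>0$.*

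**Proof.** Part (b) combines Theorems 2 and 3, and gives the hard cases of (a). The case $\bar w=1$ is solved in [1, Section 4.2]. If $\bar p=1$, discard the items whose profits are all zero. Regard each remaining item as a job of length $w_i$ and due date $B_j$, where $j$ is its last period of profit 1. Moore's algorithm [6] then solves the problem. If both bounds are finite, Theorem 1 applies.

For (c), Chebyshev's estimate $\mathrm{lcm}(1,\dots,w)=2^{O(w)}$ gives $L=n^{o(1)}$. Hence $d\,p_{\max}^2L^3\log(nw_{\max})=n^{o(1)}$, and Theorem 1 gives the time bound. Composing this algorithm with a polynomial reduction proves the last assertion. □

## 5. Conclusion

MPR remains *NP*-hard when all weights, profits and per-period budgets are logarithmic in the number of items, and this order cannot be reduced unless *NP* has subexponential algorithms. Bounding only the weights or only the profits by 2 leaves the problem strongly *NP*-hard. Bounding both by constants makes it polynomial on any horizon.

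The algorithm is of theoretical interest, since the degree of its polynomial grows quickly with the bounds. We leave open whether that degree can be made independent of them. It is also open whether Theorem 1 extends to weights that vary over time, the generalization proposed in [1].
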